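# A Fourth-Root Barrier for Training-Free Gaussian Sampling with a Shared Covariance in Flow Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samplers such as AREX-C accelerate a pretrained flow matching model with a covariance matrix shared across conditions. We determine how many network evaluations such a matrix can save when the target is a centered Gaussian and the velocity field is exact. Let the shared matrix have condition number at most $\kappa$ and match the target covariance within a factor $K\ge2$. In the worst case over the dimension and the two matrices, relative Wasserstein error $\varepsilon\le1/10$ takes

$$\Theta\big(\min\{K^{1/4},\ \log(\kappa K)\}\,\log(1/\varepsilon)\big)$$

evaluations. The lower bound holds for all adaptive randomized samplers, including those with matrix-valued or nonlinear updates. Once $K\ge\log^4\kappa$, the matrix therefore saves at most a constant factor. Whitening with the same matrix before training reduces the cost to $O(\log K\log(1/\varepsilon))$. We also prove a high-dimensional version in total variation, and extend its lower bound to two-component Gaussian mixtures whose mean and covariance are known exactly.

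## 1 Introduction

Flow matching (Lipman et al., 2023) generates data by following a learned velocity field from Gaussian noise to the target. Each evaluation of the field is a pass through a large network, so the cost of a sampler is its number of evaluations. Anisotropy raises this cost. Directions with different variances are resolved at different times, and a few evaluations have to serve all of them.

Two training-free remedies are known. The first chooses the evaluation times well. For a Gaussian target with spectrum in a known interval of ratio $R\ge2$, accuracy $\varepsilon$ takes $O(\log R\log(1/\varepsilon))$ evaluations (Becker et al., 2026, improving on Liu, 2026). The second supplies the covariance from outside. AREX (Lin et al., 2026) integrates the flow of the moment-matched Gaussian exactly and spends evaluations on the remainder. Its conditional version, AREX-C, uses one covariance for all conditions, which is only approximately right for each. The lower bound of Becker et al. assumes scalar coefficients and does not apply to these samplers. This raises a question:

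> If a sampler knows the target covariance up to a factor $K$, how many evaluations can that knowledge save without retraining?

One might hope that the two remedies compose: the matrix reduces the spectral ratio to $K$, and good evaluation times reduce $K$ to $\log K$. We show that they do not. The network was trained with isotropic noise, so an evaluation is tuned to one absolute scale of variance. On much smaller scales it acts as multiplication by the covariance, and on much larger scales as multiplication by its inverse. These two operations give a fourth-root rate and no more.

The paper makes three contributions, all for exact velocity fields.

- **Lower bound.** For Gaussian targets, no adaptive randomized sampler has a worst-case error exponent larger than the *sum* of two explicit exponents, one for each remedy. This holds in Wasserstein distance at every budget when the dimension is unrestricted (Theorem 1), and in total variation as the dimension grows (Theorem 2).
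- **Matching samplers.** Each exponent is attained separately. The bound on the exponent is thus tight within a factor two, and asymptotically exact when either term dominates. The best $N$-evaluation guarantee that is independent of the condition number of the shared matrix decays at exactly the rate $\big(\frac{K^{1/4}-1}{K^{1/4}+1}\big)^{2N}$ (Corollary 1).
- **Consequences.** Using a covariance at sampling time can cost an unbounded factor more than using it at training time (Corollary 2). The total variation lower bound persists, within a factor two, for mixtures of two Gaussians with exactly known mean and covariance (Theorem 3).

## 2 Sampling with a Shared Covariance

### 2.1 The model

Fix $K>1$ and $\kappa\ge1$. The sampler knows a symmetric $d\times d$ matrix $B$ with $I\preceq B\preceq\kappa I$. The target is $\mathcal N(0,S)$ for an unknown matrix in

$$\mathcal S(B)=\{S:\ B\preceq S\preceq KB\}.$$

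Up to a scalar, $B$ plays the role of the shared covariance in AREX-C, and $S$ is the covariance of the condition being sampled. The two need not commute.

For the interpolation $(1-t)X_0+tX_1$, with $X_0\sim\mathcal N(0,I)$ independent of $X_1$, the velocity at $0<t<1$ is

$$v_S(t,x)=\big(tS-(1-t)I\big)\big((1-t)^2I+t^2S\big)^{-1}x=\frac xt-\frac{1-t}{t^3}(S+uI)^{-1}x,\qquad u=\Big(\frac{1-t}{t}\Big)^2. \tag{1}$$

At $t=0$ and $t=1$ it does not depend on $S$. An evaluation is therefore equivalent to one product $(S+uI)^{-1}x$ with $u>0$.

An *$N$-evaluation sampler* is any measurable randomized procedure that makes at most $N$ adaptive evaluations and outputs a vector $X$. All other computation is free. The minimax relative error is

$$e_N(K,\kappa)=\sup_{d,\,B}\ \inf_{\text{samplers}}\ \sup_{S\in\mathcal S(B)}\frac{W_2\big(\operatorname{Law}(X),\mathcal N(0,S)\big)}{\sqrt{\operatorname{tr}S}}.$$

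The dimension must be allowed to grow, because $d$ evaluations determine $S$.

### 2.2 Two exponents

The exponent of the shared matrix is

$$\alpha(K)=\log\frac{K^{1/4}+1}{K^{1/4}-1},$$

which is asymptotic to $2K^{-1/4}$ for large $K$. The exponent of well-chosen times is the conformal modulus $\beta(R)$ of the Riemann sphere slit along $[-\infty,0]$ and $[1,R]$. That is, this domain is conformally equivalent to the annulus $\{1<|w|<e^{\beta(R)}\}$. It satisfies

$$\frac{\pi^2}{\log(16R)}\le\beta(R)\le\frac{\pi^2}{\log R}. \tag{2}$$

Without arguments, $\alpha=\alpha(K)$ and $\beta=\beta(\kappa K)$.

The spectrum of $S$ lies in $[1,\kappa K]$. A sampler can therefore ignore $B$ and output $r(S)z$, where $z\sim\mathcal N(0,I)$ and $r$ is Zolotarev's rational approximation to the square root on that interval. This is the approach of Becker et al. (2026), and it attains the exponent $\beta$.

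### 2.3 A two-ended sampler

To use $B$, set $A=B^{-1/2}SB^{-1/2}$, whose spectrum lies in $[1,K]$. The oracle does not provide general resolvents of $A$. The two ends of the time interval do provide

$$Sx=\lim_{u\to\infty}\big[ux-u^2(S+uI)^{-1}x\big],\qquad S^{-1}x=\lim_{u\to0}(S+uI)^{-1}x. \tag{3}$$

Hence a product with $A$ or $A^{-1}$ costs one evaluation, to any desired accuracy.

Let $N$ be odd, let $T_N$ be the Chebyshev polynomial of degree $N$, and define

$$\varphi(\lambda)=2\,\frac{\lambda/\sqrt K+\sqrt K/\lambda-2}{\sqrt K+1/\sqrt K-2}-1,\qquad H(\lambda)=\lambda\Big(1+\frac{T_N(\varphi(\lambda))}{\cosh(2N\alpha)}\Big).$$

App. B.2 shows that $\lambda^{N-1}H(\lambda)$ is a sum of two squares of real polynomials of degree at most $N$.

**Algorithm 1** (Two-ended sampler, $N$ odd).

1. Write $\lambda^{N-1}H(\lambda)=q_1(\lambda)^2+q_2(\lambda)^2$.
2. Draw independent $z_1,z_2\sim\mathcal N(0,I)$.
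3. Expand $\lambda^{-(N-1)/2}\big(q_1(\lambda)z_1+q_2(\lambda)z_2\big)=\sum_{k=-(N-1)/2}^{(N+1)/2}\lambda^kc_k$.
4. Compute $\sum_kA^kc_k$ using (3), by Horner's rule in $A$ and in $A^{-1}$.
5. Return $B^{1/2}\sum_kA^kc_k$.

Call a sampler *$\eta$-accurate* if, for every $S\in\mathcal S(B)$, its output is $\mathcal N(0,C)$ with $\|(S^{-1/2}CS^{-1/2})^{1/2}-I\|\le\eta$ in operator norm.

**Proposition 1** (Two samplers). *For every $d$ and $B$, an $\eta$-accurate $N$-evaluation sampler exists in each of these cases:*

*(i) $\eta=4e^{-(2N+1)\beta}$;*

*(ii) $N$ is odd and $\eta>1/\cosh(2N\alpha)$.*

*An $\eta$-accurate sampler has Wasserstein error at most $\eta\sqrt{\operatorname{tr}S}$. If $\eta\le1/2$, its total variation error is at most $\eta\sqrt d$.*

The limits in (3) would amplify the errors of a real network. The purpose of Algorithm 1 is to show that the lower bound below is tight.

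## 3 Theoretical Results

The argument follows three principles. Proofs are in App. B, and earlier work is discussed in App. A.

### 3.1 Principle I: Read every sampler as a rational function

Our hard targets consist of blocks at many scales. A *design* specifies scales $b_a\in[1,\kappa]$. For each block $a$, it also specifies finitely many distinct eigenvalues $\lambda_{a,i}\in J_a:=[b_a,Kb_a]$ with multiplicities $m_{a,i}$. Let $\Lambda_a$ be the corresponding diagonal matrix, and put

$$B=\bigoplus_ab_aI,\qquad S=\bigoplus_aO_a\Lambda_aO_a^\top, \tag{4}$$

where the $O_a$ are independent Haar orthogonal matrices. Then $S\in\mathcal S(B)$. The sampler may know the whole design.

Let $\Pi_{a,i}$ project onto the eigenspace of $\lambda_{a,i}$ within block $a$, and define

$$\xi_{a,i}(x)=\frac{\|\Pi_{a,i}x\|}{\sqrt{m_{a,i}\lambda_{a,i}}}.$$

When the multiplicities are large, a true sample has every $\xi_{a,i}$ close to one. Call a family of functions $(f_a)$ *$N$-admissible* if

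$$f_a(\lambda)=\frac{P_a(\lambda)}{\lambda\prod_{k=1}^N(\lambda+u_k)^2}-1, \tag{5}$$

where each $P_a$ is a polynomial of degree at most $2N$ that is nonnegative on $\mathbb R$, and the shifts $u_k>0$ are common to all blocks.

**Proposition 2** (Output of an arbitrary sampler). *Consider a design with $M$ pairs $(a,i)$ and all multiplicities at least $m>2N$. Let $\tau>0$ and $\zeta=(\sqrt{N+1}+\tau)/\sqrt m$. For any $N$-evaluation sampler, with probability at least $1-2Me^{-\tau^2/2}$ over $S$ and the sampler, some $N$-admissible family satisfies*

$$\Big|\xi_{a,i}(X)-\sqrt{1+f_a(\lambda_{a,i})}\Big|\le\zeta\sqrt{1+f_a(\lambda_{a,i})}\qquad\text{for all }a,i. \tag{6}$$

Thus $f_a$ is the relative variance error in block $a$. Knowing $B$ lets a sampler choose a separate numerator for each block. The denominator remains common, because each evaluation has a single time argument.

### 3.2 Principle II: Average each evaluation over all scales

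A function of the form (5) is at most $-1$ on the negative axis, and an accurate sampler needs it to be small on $J_a$. Green's function measures how much each pole helps with this transition. We show that, averaged over the blocks, a pole contributes little more than $\alpha+\beta$ wherever it is placed.

**Proposition 3** (Common poles). *Let $0<h<\frac12\log K$, and let $1=b_1<\dots<b_\ell=\kappa$ have consecutive ratios at most $e^h$. There is a probability measure $\nu=(\nu_a)$ on the disjoint union of the intervals $J_a$ such that, for every $N$ and every $N$-admissible family,*

$$\sum_a\int_{J_a}|f_a|\,d\nu_a\ \ge\ \exp\Big(-(2N+1)\big[\alpha(Ke^{-2h})+\beta\big]\Big). \tag{7}$$

*Each $\nu_a$ is either zero or has full support in $J_a$.*

The measure $\nu$ does not depend on the shifts. The hard spectrum can therefore be fixed before the sampler chooses its evaluation times.

### 3.3 Principle III: Use the better of the two samplers

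Combining the three propositions gives the main result.

**Theorem 1** (Wasserstein error). *For all $K>1$, $\kappa\ge1$ and $N\ge0$,*

$$0.4\,e^{-(2N+1)(\alpha+\beta)}\ \le\ e_N(K,\kappa)\ \le\ 4\,e^{-2(N-1)\max\{\alpha,\beta\}}.$$

**Corollary 1** (The fourth-root barrier).

*(i) Let $\rho=(K^{1/4}-1)/(K^{1/4}+1)$. For odd $N$,*

$$0.4\,\rho^{2N+1}\le\sup_{\kappa\ge1}e_N(K,\kappa)\le2\rho^{2N}.$$

*(ii) For $K\ge2$ and $\varepsilon\le1/10$, the least $N$ with $e_N(K,\kappa)\le\varepsilon$ is, up to universal constant factors,*

$$\min\{K^{1/4},\ \log(\kappa K)\}\,\log(1/\varepsilon).$$

In total variation, the dimension sets the required accuracy. For $\delta\in(0,1)$, let $N_{\rm TV}$ be the least $N$ such that every $d\times d$ matrix $B$ in the model admits an $N$-evaluation sampler with total variation error at most $\delta$ on all of $\mathcal S(B)$.

**Theorem 2** (Total variation). *Fix $\delta\in(0,1)$. Let $K\ge2$ and $\kappa\ge1$ possibly depend on $d$, with $\log(\kappa K)\le d^{o(1)}$. As $d\to\infty$,*

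$$(1-o(1))\frac{\log d}{4(\alpha+\beta)}\ \le\ N_{\rm TV}\ \le\ (1+o(1))\frac{\log d}{4\max\{\alpha,\beta\}}.$$

Both lower bounds are proved by averaging over (4), with the law of $S$ known to the sampler. They therefore survive any offline calibration on independently drawn conditions, such as estimating a shared covariance or a shared residual profile.

## 4 Consequences for Moment-Informed Samplers

### 4.1 Retraining: The Same Matrix Used Earlier

Suppose the model is trained on the whitened data $B^{-1/2}X_1$. Its exact velocity field then provides every resolvent $(A+uI)^{-1}$.

**Corollary 2.** *Let $K\ge2$ and $\varepsilon\le1/10$. With the exact velocity of the whitened Gaussian target, $O(\log K\log(1/\varepsilon))$ evaluations give relative Wasserstein error $\varepsilon$ in the original coordinates, for every $\kappa$. For $K=\log^4\kappa$ and $\kappa\to\infty$, the worst-case training-free cost is larger by a factor $\Omega(\log\kappa/\log\log\kappa)$.*

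Table 1 shows that the separation is present, though modest, at moderate parameter values.

**Table 1.** Exponents $\gamma$ in the error rate $e^{-2N\gamma}$ at $\kappa=10^6$, computed from the formulas and rounded. Larger is better.

| $K$ | Attained without $B$: $\beta$ | Attained with $B$: $\max\{\alpha,\beta\}$ | Limit with $B$: $\alpha+\beta$ | Attained by retraining: $\beta(K)$ |
|---|---|---|---|---|
| $10$ | 0.52 | 1.27 | 1.79 | 1.96 |
| $10^2$ | 0.47 | 0.65 | 1.12 | 1.34 |
| $10^3$ | 0.42 | 0.42 | 0.78 | 1.02 |
| $10^4$ | 0.38 | 0.38 | 0.58 | 0.82 |

### 4.2 Exact Moments: Mixtures of Two Gaussians

One Gaussian with known moments needs no evaluations. Two Gaussians are enough to restore the barrier.

**Theorem 3** (Exactly known mean and covariance). *Fix $\delta\in(0,1/2)$, and let $K,\kappa$ be as in Theorem 2. For large $d$ there are a matrix $\Sigma\succ0$ of condition number at most $\kappa$ and a family of pairs $(S_1,S_2)$ with*

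$$S_1+S_2=2\Sigma,\qquad \Sigma/K\preceq S_1,S_2\preceq2\Sigma,$$

*for which the following holds. Put $p=\frac12\mathcal N(0,S_1)+\frac12\mathcal N(0,S_2)$, and let each evaluation return the exact velocities of $p$ and of both components. Suppose a sampler that knows $\Sigma$ is within total variation $\delta$ of $p$ for every pair, or within $\delta$ of $\mathcal N(0,S_1)$ for every pair. Then its budget satisfies*

$$N\ge(1-o(1))\frac{\log d}{8(\alpha+\beta)}.$$

The first task is unconditional sampling with the exact mean and covariance, as in AREX. The second is conditional sampling with the exact average within-condition covariance, as in AREX-C. The theorem does not cover further statistics measured on the same target, such as its own residual profile, unless the evaluations used to measure them are counted.

## 5 Conclusion

For Gaussian targets and exact velocities, a shared covariance lowers the worst-case cost by more than a constant factor only when its mismatch $K$ is small compared with $\log^4\kappa$. In that range the optimal dependence on the mismatch is $K^{1/4}$. Neither a better quadrature rule, nor adaptive times, nor nonlinear updates can change this, whereas whitening before training can.

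We have not determined the optimal exponent when $\alpha$ and $\beta$ are comparable. It lies between their maximum and their sum. Our bounds also concern worst-case targets in high dimension, so they are compatible with empirical gains on particular image models.

# Appendix

## A Related Work

**Moment-informed samplers.** Wang and Vastola (2024) use a moment-matched Gaussian to skip the start of the trajectory. Lin et al. (2026) keep it throughout, share it across conditions, and prove error bounds polynomial in the step size. Their conditional construction is the origin of our model.

**Evaluation complexity.** Liu (2026) treated smoothed Gaussian scores as resolvents and obtained logarithmic dependence on the condition number. The closest earlier result is that of Becker et al. (2026), who prove that Zolotarev approximation is optimal in order among samplers with predetermined scalar coefficients. Their class contains neither AREX nor Algorithm 1. Xun and Price (2026) prove lower bounds polynomial in the dimension for inexact scores and broader target classes. Chewi et al. (2023) and Zhou and Suzuki (2026) study Gaussian sampling from unsmoothed gradients. We know of no earlier lower bound for algorithms that have both resolvent access and a preconditioner.

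**Krylov methods.** Preconditioned Gaussian sampling is studied by Chow and Saad (2014). The difficulty of combining preconditioners with shifted systems is well recognized (see Chen et al., 2025). The fourth-root *upper* rate for products with a matrix and its inverse is due to Druskin and Knizhnerman (1998). Samplers that inject fresh noise can converge at the square of the rate of the corresponding solver (Fox and Parker, 2017). Algorithm 1 combines these ideas.

**Proof techniques.** Proposition 2 is a rational analogue of the block Krylov reduction of Chewi et al. (2023); see also Dereziński et al. (2026). We prove it by the Haar conditioning used in message passing (Rangan et al., 2019). Bounding rational approximation by a conformal modulus goes back to Gonchar (1969). The new step is Proposition 3, which treats many approximation problems with common poles through the comparison (9).

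## B Proofs of the Theoretical Results

### B.1 Classical facts

We use four standard results.

**(F1)** If $\mu_G$ denotes the Grötzsch modulus, then $\beta(R)=\pi^2/(2\mu_G(R^{-1/2}))$ and $\log(1/r)<\mu_G(r)<\log(4/r)$. This gives (2). See Lehto and Virtanen (1973, Ch. II).

**(F2)** For $R>1$ and $N\ge0$ there is a real function $r(\lambda)=c_0+\sum_{k=1}^Nc_k/(\lambda+u_k)$, with all $u_k>0$, such that

$$|r(\lambda)/\sqrt\lambda-1|\le4e^{-(2N+1)\beta(R)}\quad\text{on }[1,R].$$

Indeed, Zolotarev's approximant of degree $2N+1$ to the sign function on $\pm[1,\sqrt R]$ has the form $x\psi(x^2)$, where $\psi$ has type $(N,N)$ and $N$ simple negative zeros (Akhiezer, 1990). Its error $\eta<1$ obeys the stated bound (Beckermann and Townsend, 2017). Take $r=(1-\eta^2)/\psi$.

**(F3)** For a compact interval $J$, let $g_J$ be the Green function of its complement in the Riemann sphere. For $E=[1,R]$ there is a nonatomic probability measure $\mu$ on $(0,\infty)$ with

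$$\int g_E(-y,p)\,d\mu(y)\le\beta(R)\quad\text{for all }p\in[-\infty,0].$$

It is the reflection of the Green equilibrium measure of $[-\infty,0]$, whose potential on that set equals the modulus (Saff and Totik, 1997, §II.5).

**(F4)** With probability at least $1-2e^{-\tau^2/2}$, all singular values of an $m\times n$ standard Gaussian matrix with $m\ge n$ lie within $\sqrt n+\tau$ of $\sqrt m$ (Davidson and Szarek, 2001).

### B.2 Proof of Proposition 1

For (i), apply (F2) with $R=\kappa K$ and output $r(S)z$. This uses $N$ evaluations.

For (ii), a direct computation gives

$$\cosh2\alpha=1+\frac{8}{\sqrt K+1/\sqrt K-2}.$$

The function $\varphi$ maps $[1,K]$ into $[-1,1]$. It is at least $-1$ on $(0,\infty)$ and at most $-\cosh2\alpha$ on $(-\infty,0)$. Since $N$ is odd, $T_N(\varphi)\ge-1$ on the positive axis and $T_N(\varphi)\le-\cosh(2N\alpha)$ on the negative axis. Hence $H\ge0$ on both.

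As $N-1$ is even, $\lambda^{N-1}H$ is a nonnegative polynomial of degree $2N$. It is therefore a sum of two squares of real polynomials of degree at most $N$.

Algorithm 1 uses $(N+1)/2$ products with $A$ and $(N-1)/2$ with $A^{-1}$. With exact products, its output covariance is $C=B^{1/2}H(A)B^{1/2}$. The eigenvalues of $S^{-1/2}CS^{-1/2}$ are $H(\lambda)/\lambda$ for $\lambda\in\operatorname{spec}A$. These numbers, and their square roots, lie within $1/\cosh(2N\alpha)$ of one.

With finite positive shifts in (3), the output is still a centered Gaussian. Its covariance converges to $C$ uniformly on the compact set $\mathcal S(B)$ as the shifts approach their limits. This proves (ii).

Finally, let $Y=(S^{-1/2}CS^{-1/2})^{1/2}$ satisfy $\|Y-I\|\le\eta$. Coupling $S^{1/2}Yz$ with $S^{1/2}z$ gives the Wasserstein bound. If $\eta\le1/2$ and $s_j$ are the eigenvalues of $Y$, the relative entropy is

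$$\tfrac12\sum_j(s_j^2-1-2\log s_j)\le\tfrac32d\eta^2.$$

Pinsker's inequality gives the total variation bound. ∎

### B.3 Proof of Proposition 2

We first treat a single block.

**Lemma 1.** *Let $\Lambda$ be a real diagonal matrix of size $d_0>2N$, let $O$ be Haar orthogonal, and put $S=O\Lambda O^\top$. For $k\le N$, a deterministic adaptive algorithm chooses a vector $x_k$ and a real number $p_k\notin\operatorname{spec}\Lambda$, and receives $y_k=(S-p_kI)^{-1}x_k$. It then outputs $x_{N+1}$. Put $Q_k(\lambda)=\prod_{j\le k}(\lambda-p_j)$.*

*On an enlarged probability space there are independent standard Gaussian vectors $g_1,\dots,g_{N+1}$ and random real polynomials $q_j$ of degree at most $N$ such that*

$$O^\top x_{N+1}=Q_N(\Lambda)^{-1}\sum_{j=1}^{N+1}q_j(\Lambda)g_j.$$

*Proof.* Say that $O$ is *free outside $V$*, given some revealed information, if two conditions hold. First, the subspace $V$ and the restriction $O^\top|_V$ are known. Second, $O^\top$ is conditionally a uniformly random isometry from $V^\perp$ to $(O^\top V)^\perp$.

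A uniformly random isometry sends a given unit vector to a uniform unit vector. Given that image, it remains uniform between the orthogonal complements. The same holds for its inverse. Freeness is therefore preserved when we reveal any of the following:

- $O^\top e$ for a known vector $e$, adding $e$ to $V$;
- $Ow$ for a known vector $w$, adding $Ow$ to $V$;
- an independent random variable.

Start with $V_0=\{0\}$. At step $k\le N+1$, the matrix $O$ is free outside a space $V_{k-1}$ of dimension at most $2(k-1)<d_0$, and $x_k$ is known. Choose a unit vector $e_k\perp V_{k-1}$, measurably in the past, with $x_k\in V_{k-1}+\mathbb Re_k$. Let $\Pi$ project onto $O^\top V_{k-1}$, draw a fresh standard Gaussian $z_k$, and set

$$g_k=\Pi z_k+\|(I-\Pi)z_k\|\,O^\top e_k.$$

Given the past, $O^\top e_k$ is uniform on the unit sphere of $\ker\Pi$. Hence $g_k$ is standard Gaussian and independent of the past. Reveal $z_k$ and $O^\top e_k$. If $k\le N$, the vector $w=(\Lambda-p_kI)^{-1}O^\top x_k$ is now known. Reveal $y_k=Ow$, and let $V_k=V_{k-1}+\operatorname{span}(e_k,y_k)$.

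For $0\le k\le N$, define the nested spaces

$$\mathcal K_k=\Big\{Q_k(\Lambda)^{-1}\sum_{j\le k+1}q_j(\Lambda)g_j:\ \deg q_j\le k\Big\}.$$

We show by induction that $O^\top V_k\subset\mathcal K_k$, which is trivial for $k=0$. Suppose it holds for $k-1$. Almost surely $O^\top e_k\in O^\top V_{k-1}+\mathbb Rg_k$, so both $O^\top e_k$ and $O^\top x_k$ lie in $\mathcal K_{k-1}$. Then $O^\top y_k=(\Lambda-p_kI)^{-1}O^\top x_k\in\mathcal K_k$, which completes the induction. The same observation at step $N+1$ gives $O^\top x_{N+1}\in\mathcal K_N$. ∎

To prove the proposition, pad the sampler so that it makes exactly $N$ evaluations with shifts $u_k>0$. Fix a block $a$. Conditionally on the sampler's randomness and on the other blocks, Lemma 1 applies with $p_k=-u_k$. Put $P_a=\sum_jq_j^2$ and define $f_a$ by (5).

Let $G_{a,i}$ consist of the $m_{a,i}$ rows of $[g_1,\dots,g_{N+1}]$ that belong to the eigenvalue $\lambda=\lambda_{a,i}$. Then

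$$\|\Pi_{a,i}X\|=\frac{\big\|G_{a,i}\,(q_1(\lambda),\dots,q_{N+1}(\lambda))^\top\big\|}{|Q_N(\lambda)|}.$$

By (F4) and a union bound, with the stated probability all singular values of every $G_{a,i}/\sqrt{m_{a,i}}$ lie in $[1-\zeta,1+\zeta]$. On this event (6) holds, however the polynomials depend on the Gaussian vectors. ∎

### B.4 Proof of Proposition 3

Put $E=[1,\kappa K]$ and $\alpha_h=\alpha(Ke^{-2h})$. For $y>0$, let $a(y)$ index a scale nearest to $y/\sqrt K$ in logarithmic distance. Write $b=b_{a(y)}$ and $J=[b,Kb]\subset E$. By construction,

$$b<\kappa\ \Rightarrow\ y\le b\sqrt Ke^{h},\qquad b>1\ \Rightarrow\ y\ge b\sqrt Ke^{-h}. \tag{8}$$

**Step 1: comparison of Green functions.** We claim that

$$g_J(-y,p)\le\alpha_h+g_E(-y,p)\quad\text{for all }p\in[-\infty,0]. \tag{9}$$

The function $s(z)=\sqrt{(z-Kb)/(z-b)}$ maps the complement of $J$ conformally onto the right half-plane. For real or infinite $z,p$ outside $J$, it follows that

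$$g_J(z,p)=\log\Big|\frac{s(z)+s(p)}{s(z)-s(p)}\Big|. \tag{10}$$

This is at most $\alpha_h$ whenever $s(z)$ and $s(p)$ differ by a factor of at least $K^{1/4}e^{-h/2}$.

For fixed $b$, we have $s(-b\sqrt K)=K^{1/4}$, and the derivative of $\log s(-y)$ with respect to $\log y$ lies in $[-1/2,0]$. Let $x\in E\setminus J$.

- If $x>Kb$, then $b<\kappa$. By (8), $s(-y)\ge K^{1/4}e^{-h/2}$, while $s(x)<1$.
- If $x<b$, then $b>1$. By (8), $s(-y)\le K^{1/4}e^{h/2}$, while $s(x)>\sqrt K$.

In both cases $g_J(-y,x)\le\alpha_h$.

The difference $g_J(-y,\cdot)-g_E(-y,\cdot)$ is harmonic off $E$, because the singularities at $-y$ cancel. Its boundary values are zero on $J$ and at most $\alpha_h$ on $E\setminus J$. The maximum principle gives (9).

**Step 2: one block.** Let $p_1,\dots,p_{2N+1}$ list $0$ once and each $-u_k$ twice, and suppose $-y$ is not among them. The function $f=f_{a(y)}$ is finite at infinity. Thus $\log|f|-\sum_jg_J(\cdot,p_j)$ extends to a subharmonic function off $J$, with boundary values $\log|f|$.

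Since $P_{a(y)}(-y)\ge0$, formula (5) gives $f(-y)\le-1$. If $\omega_y$ is the harmonic measure on $J$ seen from $-y$, then

$$0\le\log|f(-y)|\le\int_J\log|f|\,d\omega_y+\sum_jg_J(-y,p_j). \tag{11}$$

**Step 3: averaging.** Take $\mu$ from (F3), and define

$$\nu_a=\int_{\{y:\,a(y)=a\}}\omega_y\,d\mu(y).$$

Harmonic measure on an interval has a positive density, so $\nu_a$ is zero or has full support. Since $\mu$ has no atoms, (11) holds for $\mu$-almost every $y$. Integrating it and using (9) and (F3), we obtain

$$\sum_a\int\log|f_a|\,d\nu_a\ge-(2N+1)(\alpha_h+\beta).$$

Jensen's inequality gives (7). ∎

### B.5 Passing to finitely many eigenvalues

**Lemma 2.** *Let $J=[b,Kb]$ and $f=U/D$, where $U,D$ are real polynomials of degree at most $n$, with $n\ge1$. Suppose all zeros of $D$ lie in $(-\infty,0]\cup[2Kb,\infty)$. With $\theta=\min\{1,\log K\}$,*

$$\lambda|f'(\lambda)|\le\frac{16n^3}{\theta}\max_J|f|\quad\text{for }\lambda\in J.$$

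*Proof.* Every zero of $D$ is at distance at least $\lambda$ from $\lambda\in J$, so $|D'/D|\le n/\lambda$. Choose $J'=[x,xe^{\theta/n}]\subset J$ containing $\lambda$. On $J'$ the function $|D|$ varies by a factor of at most $e$, and $|J'|\ge\lambda\theta/(en)$. Markov's inequality for polynomials gives

$$|U'(\lambda)|\le\frac{2n^2}{|J'|}\max_{J'}|U|\le\frac{2e^2n^3}{\lambda\theta}|D(\lambda)|\max_J|f|.$$

Now use $f'=U'/D-fD'/D$ and $2e^2+1<16$. ∎

### B.6 Proof of Theorem 1 and its corollaries

For $N\ge1$, the upper bound follows from Proposition 1, using in (ii) the largest odd integer not exceeding $N$. For $N=0$, outputting zero has relative error one.

For the lower bound, fix $N$, a number $\eta\in(0,1)$, and $h$ and scales as in Proposition 3. Let $\Gamma$ be the right side of (7). Discard the blocks with $\nu_a=0$.

**Step 1: a finite spectrum.** Put $c_1=16(2N+1)^3/\theta$. By Lemma 2, any admissible $f_a$ satisfies $|f_a|\ge\frac12\max_{J_a}|f_a|$ within logarithmic distance $1/(2c_1)$ of a maximizer. Full support and compactness then give a constant $c_2>0$, independent of the admissible family, with

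$$\int|f_a|\,d\nu_a\ge c_2\max_{J_a}|f_a|.$$

Round the points of $J_a$ to a geometric grid of logarithmic mesh at most $\eta c_2/c_1$. By Lemma 2, this changes the integral by at most a fraction $\eta$. We obtain finitely many points $\lambda_{a,i}$, with positive weights $w_{a,i}$ summing to one, such that every admissible family satisfies

$$\sum_{a,i}w_{a,i}|f_a(\lambda_{a,i})|\ge(1-\eta)\Gamma.$$

Write $\|\cdot\|_w$ for the weighted $\ell^2$ norm on these points, and let $\Delta=|\sqrt{1+f}-1|$. Since $|f|\le2\Delta+\Delta^2$, the Cauchy–Schwarz inequality gives

$$\|\Delta\|_w\ge\varepsilon_0:=\sqrt{1+(1-\eta)\Gamma}-1. \tag{12}$$

**Step 2: multiplicities.** Take $m_{a,i}=\lceil Lw_{a,i}/\lambda_{a,i}\rceil$ and let $L\to\infty$. Then $\operatorname{tr}S=L+O(1)$. Apply Proposition 2 with $\tau=L^{1/4}$, so that both $\zeta$ and the failure probability tend to zero.

Inequality (6) implies $(1-\zeta)\Delta\le|\xi(X)-1|+\zeta$ at every grid point. By (12),

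$$\|\xi(X)-1\|_w\ge\varepsilon_0-o(1)$$

with probability $1-o(1)$, uniformly over samplers.

**Step 3: the Wasserstein distance.** For fixed $S$, the function

$$F_S(x)=\Big(\sum_{a,i}\big(\|\Pi_{a,i}x\|-\sqrt{m_{a,i}\lambda_{a,i}}\big)^2\Big)^{1/2}$$

is $1$-Lipschitz and is at least $\sqrt L\,\|\xi(x)-1\|_w$. Averaging over (4) shows that for each sampler some $S$ satisfies

$$\big(\mathbb EF_S(X)^2\big)^{1/2}\ge(\varepsilon_0-o(1))\sqrt L.$$

A standard Gaussian $z\in\mathbb R^m$ has $\mathbb E(\|z\|-\sqrt m)^2\le\mathbb E(\|z\|^2-m)^2/m=2$. So for $Z\sim\mathcal N(0,S)$ we have $\mathbb EF_S(Z)^2\le2\sum\lambda_{a,i}=O(1)$. The triangle inequality in $L^2$, under any coupling, gives

$$W_2\big(\operatorname{Law}(X),\mathcal N(0,S)\big)\ge(\varepsilon_0-o(1))\sqrt L.$$

Hence $e_N(K,\kappa)\ge\varepsilon_0$. Let $\eta,h\to0$, and use $\sqrt{1+x}-1\ge(\sqrt2-1)x\ge0.4x$ on $[0,1]$. ∎

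**Proof of Corollary 1.** Part (i) follows from Proposition 1(ii) and Theorem 1, because $\beta\to0$ as $\kappa\to\infty$.

For (ii), when $K\ge2$ the exponent $\alpha$ is comparable to $K^{-1/4}$ and $\beta$ is comparable to $1/\log(\kappa K)$. With no evaluations, the sampler has the same output for $S=B$ and $S=2B$, so

$$e_0\ge\frac{\sqrt2-1}{\sqrt2+1}>\frac1{10}.$$

Thus $N\ge1$ and $2N+1\le3N$. Solving both bounds of Theorem 1 for $N$ gives the claim. ∎

**Proof of Corollary 2.** Take $r$ from (F2) with $R=K$ and output $B^{1/2}r(A)z$. This sampler is $4e^{-(2N+1)\beta(K)}$-accurate. Now use (2) and compare with Corollary 1(ii). ∎

### B.7 Proof of Theorem 2

Since $K\ge2$, both $\alpha$ and $\beta$ are bounded above by universal constants. The upper bound follows from Proposition 1 by choosing $N$ so that $\eta\le\delta/\sqrt d$.

For the lower bound, put $N_0=\lceil\log d/(\alpha+\beta)\rceil$. Then $N_0\to\infty$, and $N_0=d^{o(1)}$ by (2). We may assume $N\le N_0$. Set

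$$h=\frac1{48(4N_0+1)^3}.$$

For the scales in $[1,\kappa]$, and for the eigenvalues in each $J_a$, take the coarsest geometric grids that contain the endpoints and have logarithmic mesh at most $h$. The number of pairs is

$$M\le\big(2+h^{-1}\log(\kappa K)\big)^2=d^{o(1)}.$$

Choose multiplicities that sum to $d$ and are all at least $m=\lfloor d/M\rfloor$. With $\tau=\log d$, Proposition 2 has $\zeta=d^{-1/2+o(1)}$ and failure probability $o(1)$.

Define

$$\mathcal T_S=\{x:\ |\xi_{a,i}(x)-1|\le\zeta\text{ for all }a,i\}.$$

By (F4) with one column, $\mathcal N(0,S)$ gives this set probability $1-o(1)$. A sampler with total variation error at most $\delta$ lands in it with probability at least $1-\delta-o(1)$. For large $d$, this event therefore intersects the event of Proposition 2.

On the intersection, some admissible family has $|f_a|=O(\zeta)$ at every grid point. By Lemma 2 and the choice of $h$, the maximum of $|f_a|$ on $J_a$ is at most twice its maximum on the grid. Proposition 3 now gives

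$$(2N+1)\big[\alpha(Ke^{-2h})+\beta\big]\ge\log(1/\zeta)-O(1)=\big(\tfrac12-o(1)\big)\log d.$$

Finally, $\alpha(K)=2\operatorname{artanh}(K^{-1/4})$ and $h\to0$, so $\alpha(Ke^{-2h})=(1+o(1))\alpha$ uniformly in $K\ge2$. The lower bound follows. ∎

### B.8 Proof of Theorem 3

Use the design of App. B.7, assume again that $N\le N_0$, and set

$$\Sigma=KB,\qquad S_1=S,\qquad S_2=2KB-S.$$

The stated matrix relations follow from $B\preceq S\preceq KB$.

The velocity of $p$ is the average of the two component velocities, with weights proportional to

$$\det(S_j+uI)^{-1/2}\exp\Big(-\frac{x^\top(S_j+uI)^{-1}x}{2t^2}\Big),\qquad j=1,2.$$

The determinants depend only on the design. All three velocities can therefore be computed from $(S_1+uI)^{-1}x$ and $(S_2+uI)^{-1}x$. On block $a$, these are, up to sign, two queries of the kind in Lemma 1, with poles $-u$ and $2Kb_a+u$.

The proof of Proposition 2 thus applies with $2N$ in place of $N$, including in the definition of $\zeta$, and with

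$$f_a(\lambda)=\frac{P_a(\lambda)}{\lambda\prod_{k=1}^N(\lambda+u_k)^2(\lambda-2Kb_a-u_k)^2}-1,\qquad P_a\ge0\text{ on }\mathbb R,\quad\deg P_a\le4N.$$

Lemma 2 applies to these functions with $n=4N+1$.

Each new pole $p'$ lies to the right of $J_a$. In the notation of App. B.4, this means $0<s(p')<1=s(\infty)<s(-y)$. By (10),

$$g_J(-y,p')\le g_J(-y,\infty).$$

In (11) we may therefore replace each new pole by the point at infinity, which is common to all blocks and is covered by (9) and (F3). So (7) holds for these functions with $4N+1$ in place of $2N+1$.

Both $p$ and $\mathcal N(0,S_1)$ give $\mathcal T_S$ probability at least $1/2-o(1)$. Since $\delta<1/2$, the sampler lands in $\mathcal T_S$ with probability bounded away from zero. The remaining steps of App. B.7 give

$$(4N+1)(\alpha+\beta)\ge\big(\tfrac12-o(1)\big)\log d,$$

which proves the theorem. ∎
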